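# A Short Proof of Consistency for Leave-One-Out Variance Estimation with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standardization is a widely used way to adjust for baseline covariates in a randomized trial with a binary outcome. Lee et al. (2026) introduced an influence function-based leave-one-out (IF-LOO) estimator of its variance and proved that it is consistent, even when the logistic working model is misspecified. We give a shorter proof under the same conditions. Slutsky's lemma, applied to a participant chosen at random, shows that estimated parameters in a bounded average can be replaced by their limits, even if each summand has its own estimate. One application gives consistency of the treatment effect estimator, which the earlier proof cites from the literature. A second gives consistency of the IF-LOO estimator. The argument needs no expansion of the squared influence function, no rate of convergence, and no independence between a fit and the observation at which it is evaluated.

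## 1 Introduction

Prognostic baseline variables can make the analysis of a randomized trial more precise. For a binary outcome, a common way to use them is standardization: fit a logistic regression, predict every participant's risk under each arm, and average the differences. Rosenblum and van der Laan (2010) showed that this estimator is consistent and asymptotically normal whether or not the regression is correct, and estimated its variance from the fitted influence function.

That variance estimate can be too small when the trial is small or events are rare. Lee et al. (2026) therefore proposed computing each participant's contribution from a model fitted without that participant. Their simulations show improved coverage, and their Theorem 1 states that the resulting IF-LOO estimator is consistent.

Their proof is the only one we know of. It expands the squared influence function into an oracle term, a cross term and a quadratic remainder. The remainder is bounded by prediction errors in the two arms. These are transferred from an empirical norm to a population norm by conditioning on the training sample and relabeling the observations. The Cauchy–Schwarz inequality then controls the cross term. Convergence of the point estimate is a separate input, taken from the root-$n$ theory of Rosenblum and van der Laan (2010).

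We replace these steps with one observation, used twice. The point estimate and the variance estimate are both averages of a bounded continuous function of an observation and an estimated parameter. For a randomly chosen participant, the observation has a fixed distribution and the estimated parameter tends to a constant. Slutsky's lemma then determines their joint limit, however they depend on each other. In-sample and leave-one-out averages can therefore be treated alike, and the square never has to be expanded.

The ingredients have clear precedents. Our Lemma 1 is a bounded variant of Lemma 4.3 of Newey and McFadden (1994), in which the estimate may change from one summand to the next. Choosing a random index is a standard device. From Lee et al. (2026) we keep the comparison with the oracle average, the bound on the influence function, and the remark that a leave-one-out fit is an ordinary fit on $n-1$ observations. The use of the intercept and treatment score equations comes from Rosenblum and van der Laan (2010). Related work estimates the variance of cross-validation under stability conditions on the fitting algorithm (Austern and Zhou, 2020; Bayle et al., 2020); we need no such condition. Our contribution is the proof, and the theorem is that of Lee et al.

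Section 2 defines the estimators and states the theorem, and Section 3 discusses the scope of the argument. Appendix A contains the conditions and the complete proof.

## 2 Methods

The trial data are independent copies $O_1,\dots,O_n$ of $O=(\mathbf X,A,Y)\sim\mathbb P_0$. Here $\mathbf X$ is a vector of baseline covariates, $A\in\{0,1\}$ is the assigned arm, and $\pi_0=\mathbb P_0(A=1)$. The observed outcome is $Y=Y(A)$, where $Y(0),Y(1)\in\{0,1\}$ are the potential outcomes. The target is the average treatment effect

$$\theta_{ATE}=\mathbb E_0[Y(1)-Y(0)].$$

### 2.1 Standardized Estimator

Let $z(a,x)\in\mathbb R^p$ be a fixed vector of regressors whose entries include $1$ and $a$. The logistic working model, which may be misspecified, is

$$\mu_\beta(a,x)=\operatorname{expit}\big(\beta^\top z(a,x)\big),\qquad \beta\in\mathbb R^p,$$

where $\operatorname{expit}(u)=1/(1+e^{-u})$.

> **Example 1 (Main terms model).** The choice $z(a,x)=(1,a,x^\top)^\top$ gives logistic regression on treatment and covariates. Interactions and transformed covariates are included by adding entries to $z$.

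Write $\widehat\beta$ for the maximum likelihood estimate and $\widehat\mu=\mu_{\widehat\beta}$. On samples where the likelihood has no unique maximizer, any fixed measurable rule may supply the value of $\widehat\beta\in\mathbb R^p$. The standardized estimator is

$$\widehat\theta=\frac1n\sum_{i=1}^n\big\{\widehat\mu(1,\mathbf X_i)-\widehat\mu(0,\mathbf X_i)\big\}.\tag{1}$$

### 2.2 Variance Estimator for the Standardized Estimator

Let $\beta^*$ maximize the expected log-likelihood

$$L(\beta)=\mathbb E_0\big[Y\log\mu_\beta(A,\mathbf X)+(1-Y)\log\{1-\mu_\beta(A,\mathbf X)\}\big],$$

and put $\mu^*=\mu_{\beta^*}$. For $\beta\in\mathbb R^p$ and $\theta\in[-1,1]$, define

$$\varphi(O;\beta,\theta)=\left(\frac A{\pi_0}-\frac{1-A}{1-\pi_0}\right)\big(Y-\mu_\beta(A,\mathbf X)\big)+\mu_\beta(1,\mathbf X)-\mu_\beta(0,\mathbf X)-\theta.\tag{2}$$

The quantity to be estimated is

$$\mathbb V_0=\mathbb E_0\big[\varphi(O;\beta^*,\theta_{ATE})^2\big].$$

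Rosenblum and van der Laan (2010) identified $\varphi(O;\beta^*,\theta_{ATE})$ as the influence function of $\widehat\theta$, so that $\mathbb V_0$ is its asymptotic variance. This explains the interest in $\mathbb V_0$, but the proof does not use it. Their plug-in estimator of $\mathbb V_0$ is $n^{-1}\sum_i\varphi(O_i;\widehat\beta,\widehat\theta)^2$.

### 2.3 Main Result: Consistency of the IF-LOO Estimator

Let $\widehat\beta_{-i}$ be the estimate computed from the $n-1$ observations $(O_j)_{j\ne i}$. Lee et al. (2026) estimate the variance of $\widehat\theta$ by $\widehat{\mathbb V}_{\text{IF-LOO}}/n$, where

$$\widehat{\mathbb V}_{\text{IF-LOO}}=\frac1n\sum_{i=1}^n\varphi\big(O_i;\widehat\beta_{-i},\widehat\theta\big)^2.\tag{3}$$

**Theorem 1** (Lee et al., 2026). *If Conditions 1–2 of Appendix A.1 hold, then*

$$\widehat{\mathbb V}_{\text{IF-LOO}}\xrightarrow{p}\mathbb V_0.$$

Appendix A proves this by applying the same lemma first to (1) and then to (3).

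## 3 Discussion

The proof uses only one property of the leave-one-out scheme: the coefficient estimate assigned to a randomly chosen participant is consistent. It therefore applies unchanged to the plug-in estimator. It also covers $K$-fold versions with prespecified folds, provided the smallest training sample grows without bound. All of these estimators are uniformly bounded, so they converge in mean as well as in probability.

The argument relies on the working model having a fixed, finite number of coefficients, as it does in Theorem 1. It does not address flexible learners or a growing number of covariates. Because it treats the plug-in and IF-LOO estimators alike, it also does not explain the better small-sample coverage that Lee et al. (2026) observed for the latter. That would require a higher-order analysis.

## Appendix A: Proof of Theorem 1

### A.1 Conditions

The conditions are those of Lee et al. (2026).

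1. **Randomization.** $A$ is independent of $(\mathbf X,Y(0),Y(1))$, and the known probability $\pi_0$ lies in $(\eta,1-\eta)$ for some $\eta\in(0,1/2)$.
2. **Working model.** The regressors include an intercept and $A$. The function $L$ has a unique maximizer $\beta^*$, and $\|\widehat\mu-\mu^*\|_2\xrightarrow{p}0$, where $\|f\|_2^2=\int f(a,x)^2\,d\mathbb P_0$.

### A.2 Preliminaries

We use Slutsky's lemma in the following form (van der Vaart, 1998, Theorem 2.7(v)). If random vectors satisfy $U_n\xrightarrow{d}U$ and $T_n\xrightarrow{p}t^*$ for a constant $t^*$, then $(U_n,T_n)\xrightarrow{d}(U,t^*)$. No independence is required.

Throughout, $I=I_n$ is uniform on $\{1,\dots,n\}$ and independent of all other variables.

**Lemma 1.** *Let $\mathcal W$ and $\mathcal T$ be closed subsets of Euclidean spaces, and let $g:\mathcal W\times\mathcal T\to\mathbb R$ be bounded and continuous. Let $W_1,W_2,\dots$ be i.i.d. in $\mathcal W$. Let $T_{n1},\dots,T_{nn}$ be any random vectors in $\mathcal T$ such that $T_{nI}\xrightarrow{p}t^*$, a constant. Then*

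$$\frac1n\sum_{i=1}^n g(W_i,T_{ni})\xrightarrow{p}\mathbb E\,g(W_1,t^*).$$

*Proof.* Since $W_I$ is distributed as $W_1$, Slutsky's lemma gives $(W_I,T_{nI})\xrightarrow{d}(W_1,t^*)$. The function $|g(w,t)-g(w,t^*)|$ is bounded, continuous, and zero at $t=t^*$. Hence

$$\mathbb E\left|\frac1n\sum_{i=1}^n g(W_i,T_{ni})-\frac1n\sum_{i=1}^n g(W_i,t^*)\right|\le\mathbb E\big|g(W_I,T_{nI})-g(W_I,t^*)\big|\longrightarrow0.$$

The second average tends to $\mathbb E\,g(W_1,t^*)$ by the law of large numbers. $\square$

### A.3 Proof

We apply Lemma 1 with $W_i=(z(0,\mathbf X_i),z(1,\mathbf X_i),A_i,Y_i)\in\mathbb R^{2p}\times\{0,1\}^2$. Both $\mu_\beta(a,\mathbf X_i)$ and $\varphi(O_i;\beta,\theta)$ are continuous functions of $(W_i,\beta,\theta)$.

The first two steps show that $\widehat\beta$ and $\widehat\theta$ are consistent. Lee et al. quote both facts from Rosenblum and van der Laan (2010), and a reader who grants them needs only the third step.

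#### A.3.1 The coefficients

The function $d(\beta)=\|\mu_\beta-\mu^*\|_2$ is continuous by bounded convergence. It vanishes only at $\beta^*$, because $d(\beta)=0$ implies $L(\beta)=L(\beta^*)$. For each $\epsilon>0$, it therefore has a minimum $c_\epsilon>0$ on the sphere $|\beta-\beta^*|=\epsilon$. Since expit is increasing, $|\mu_\beta(a,x)-\mu^*(a,x)|$ is nondecreasing as $\beta$ moves outward along any ray from $\beta^*$, and so is $d(\beta)$. By Condition 2,

$$\mathbb P_0\big(|\widehat\beta-\beta^*|\ge\epsilon\big)\le\mathbb P_0\big(\|\widehat\mu-\mu^*\|_2\ge c_\epsilon\big)\longrightarrow0.$$

#### A.3.2 The treatment effect

Fix $a\in\{0,1\}$. Because the model contains $1$ and $A$, adding $s\,\mathbf 1\{A=a\}$ to the linear predictor at $\beta^*$ stays within the model. The log-likelihood is integrable at $s=0$, since $0\ge L(\beta^*)\ge L(0)=-\log2$, and its derivative in $s$ is at most $1$ in absolute value. We may thus differentiate under the expectation at the maximum $s=0$:

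$$0=\mathbb E_0\big[\mathbf 1\{A=a\}\,(Y-\mu^*(a,\mathbf X))\big]=\mathbb P_0(A=a)\,\mathbb E_0\big[Y(a)-\mu^*(a,\mathbf X)\big].$$

The second equality uses Condition 1. Lemma 1, applied to (1) with $T_{ni}=\widehat\beta$, now gives

$$\widehat\theta\xrightarrow{p}\mathbb E_0\big[\mu^*(1,\mathbf X)-\mu^*(0,\mathbf X)\big]=\theta_{ATE}.$$

#### A.3.3 The variance

Every $\widehat\beta_{-i}$, and hence $\widehat\beta_{-I}$, is distributed as $\widehat\beta$ at sample size $n-1$. Therefore $(\widehat\beta_{-I},\widehat\theta)\xrightarrow{p}(\beta^*,\theta_{ATE})$. By (2), $|\varphi|\le1/\eta+2$ for all parameters in $\mathcal T=\mathbb R^p\times[-1,1]$. Lemma 1, applied to (3) with $g=\varphi^2$ and $T_{ni}=(\widehat\beta_{-i},\widehat\theta)$, gives

$$\widehat{\mathbb V}_{\text{IF-LOO}}\xrightarrow{p}\mathbb E_0\big[\varphi(O;\beta^*,\theta_{ATE})^2\big]=\mathbb V_0.\qquad\blacksquare$$
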